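\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float,algorithm,algorithmic}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OMP}{\mathrm{OMP}}
\newcommand{\TT}{\mathrm{TT}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Signal space recovery for arbitrary dictionaries of product atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal space methods extend compressive sensing to redundant dictionaries, but they rely on projections that are hard to justify for coherent atoms. We treat at once all dictionaries in dimension $n=2^q$ whose atoms are Kronecker products of $q$ vectors of length two. These include the overcomplete DFT at any redundancy, spikes, Walsh functions, Haar wavelets, and all of their unions. One algorithm, which is not told the dictionary, stably recovers every $k$-sparse signal from $k^{O(\kappa)}$ Gaussian measurements in time $n^{O(\kappa)}$ per iteration, where $k\ge2$ and $\kappa\asymp\log(2+\log n/\log k)$. For $k=n^{\epsilon}$ with $\epsilon$ small and fixed, this is polynomial time and $n^{O(\epsilon\log(1/\epsilon))}$ measurements. No separation, incoherence or coefficient bound is assumed. The output estimates the signal and need not be sparse in the dictionary.

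The main tool is an inverse theorem with dimension-free polynomial bounds: the unfoldings of a tensor have large average Schatten $4$-norm exactly when much of its energy lies within a few factors of one product vector. It also shows that the spectral norm of a tensor of rank $k$ is at least $k^{-O(\log k)}$ times its Euclidean norm, whatever its order.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) seeks to reconstruct a structured signal from a few linear measurements. When the structure is sparsity in an orthonormal basis, efficient algorithms do essentially as well as an exhaustive search. Many signals, however, are sparse only in a redundant dictionary, often one assembled from several transforms. Atoms may then be nearly parallel, and a few of them can cancel to leave a signal that resembles none of them.

To fix notation, let $D\in\C^{n\times d}$ be the dictionary and let $x=D\alpha$ with $\|\alpha\|_0\le k$. We observe $y=Ax+\be$, where $A$ is an $m\times n$ matrix and $\be$ is noise. The goal is to estimate $x$, since $\alpha$ need not be unique. We say that $A$ has the restricted isometry property (RIP) on a set $\mathcal V\subseteq\C^n$ with constant $\delta$ if
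\begin{equation}\label{rip}
(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\qquad\text{for all }v\in\mathcal V .
\end{equation}
When $\mathcal V$ consists of the signals that are $2k$-sparse in $D$, this is the $D$-RIP of \cite{CENR11}. A Gaussian matrix with $O(k\log(d/k))$ rows satisfies it with high probability, however coherent $D$ is, and a search over all supports then recovers $x$ stably. The difficulty is to avoid that search.

\section{Signal Space Methods}

Signal Space CoSaMP (SSCoSaMP) was proposed for this purpose by Davenport, Needell and Wakin \cite{DNW13}. Each iteration back-projects the residual, selects atoms, updates the estimate and prunes it. Selection and pruning both call for a projection onto the sparse signals. Write $\cP_S$ for the orthogonal projection onto the span of a set $S$ of atoms, and $\Lambda$ for a best $k$-term support of a vector $v$. By \cite{GN15} it suffices to find, for every $v$, small sets $S$ with
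\begin{equation}\label{nearopt}
\|v-\cP_Sv\|_2\le C\|v-\cP_\Lambda v\|_2,\qquad \|\cP_Sv\|_2\ge c\|\cP_\Lambda v\|_2
\end{equation}
for suitable constants. Both papers leave open how to do this for highly coherent dictionaries. Gu, Needell and Tu \cite{GNT15} studied orthogonal matching pursuit (OMP) and $\ell_1$-minimization in this role for the overcomplete DFT. They proved that these methods identify well-separated supports, and reported that both fail on clustered ones.

Other work on coherent dictionaries draws the support at random \cite{CMS25,Sch26}, restricts the spectrum of $D^*D$ \cite{KKMR23}, or uses algebra particular to one dictionary. For example, a Hankel lifting recovers a sum of $k$ complex exponentials from $O(k\log^2n)$ suitably weighted Gaussian measurements \cite{CQXY16}. For the DFT alone this is far fewer than we will use, but the argument does not survive the addition of other kinds of atoms.

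We consider a class of dictionaries that is closed under unions. Identify $\C^n$ with $\C^{n_1}\otimes\dots\otimes\C^{n_q}$, and put
\[
N=n_1+\dots+n_q,\qquad \kappa(t)=\log_2\Big(2+\frac{N}{\ln t}\Big)\quad(t\ge2).
\]
A \emph{product atom} is a vector $b=b_1\otimes\dots\otimes b_q$ with unit factors. In the \emph{binary case} all $n_j$ equal $2$, the factors correspond to the binary digits of the time index, and $N=2\log_2n$. Since
\[
(\omega^{s})_{0\le s<2^q}=(1,\omega^{2^{q-1}})\otimes\dots\otimes(1,\omega^2)\otimes(1,\omega),
\]
every atom of an overcomplete DFT is a product atom. So are damped exponentials, spikes, Walsh functions, Haar wavelets, sinusoids restricted to dyadic intervals, and tensor products of these.

For $J\subseteq[q]=\{1,\dots,q\}$, the \emph{unfolding} $v^J$ is the vector $v$ arranged as a matrix, with rows indexed by the factors in $J$ and columns by the others. Let
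\[
\cX_k=\{v:\operatorname{rank}v^J\le k\text{ for all }J\},\qquad
\cT_R=\{v:\operatorname{rank}v^{[j]}\le R\text{ for all }j\}.
\]
The second set consists of the tensors of tensor-train rank at most $R$ \cite{Ose11}. Any combination of $k$ product atoms lies in $\cX_k$, and this is the only property of the signal that we use.

In the binary case, an exponential polynomial of order $r$ lies in $\cX_r$, and an interval is a union of at most $2q$ dyadic intervals. Hence signals that are $k$-sparse in undecimated spline wavelets of fixed degree, or in Hann-window Gabor atoms of arbitrary widths and positions, lie in $\cX_{O(kq)}$.

Low-rank matrix recovery applied to a square unfolding recovers $\cX_k$ from $O(k\sqrt n)$ measurements \cite{MHWG14}. The RIP on $\cT_R$ holds with far fewer, but the accompanying convergence result in \cite{RSS17} again assumes a sufficiently accurate projection. Algorithm \ref{alg} needs no such assumption. In it, $[v]_{k,J}$ is the vector whose $J$-unfolding is a best rank-$k$ approximation of $v^J$. The routine $\OMP_M$ is OMP over a net of product atoms, and $\TT_R$ is tensor-train rounding. Both are specified in Section \ref{sec:analysis}.

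\begin{algorithm}[H]
\caption{Signal space recovery with product atoms}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $A$, $y$, $k$, number of iterations
\STATE \textbf{Initialize:} $x_0=0$; set $M$ and $R$ by \eqref{params}
\FOR{$\ell=0,1,2,\dots$}
\STATE
\begin{tabular}{ll}
\textbf{Proxy:} & $\widetilde v=A^*(y-Ax_\ell)$\\
\textbf{Identify:} & $w=\OMP_M(\widetilde v)$\\
\textbf{Update:} & $\widetilde x=x_\ell+w$\\
\textbf{Average:} & $\bar x=2^{-q}\sum_{J\subseteq[q]}[\widetilde x]_{k,J}$\\
\textbf{Prune:} & $x_{\ell+1}=\TT_R(\bar x)$
\end{tabular}
\ENDFOR
\STATE \textbf{Output:} the last iterate
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}

We prove that under an RIP on tensor trains, Algorithm \ref{alg} satisfies
\[
\|x-x_\ell\|_2\le2^{-\ell}\|x\|_2+25\|\be\|_2
\]
for every $x\in\cX_k$ and every $\be$ (Theorem \ref{main}). A Gaussian matrix with $k^{O(\kappa(k))}$ rows has the required RIP with high probability. In the binary case an iteration takes time $n^{O(\kappa(k))}$. The exponent $\kappa(k)$ is then always $O(\log\log n)$, and it is bounded when $k$ is a fixed power of $n$. To our knowledge, no polynomial-time method was known to recover this class from fewer than $\sqrt n$ Gaussian measurements.

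The proof rests on an inverse theorem for the average Schatten $4$-norm of the unfoldings (Theorem \ref{inverse}). The fourth power of this norm is the acceptance probability of the quantum product test. The analyses in \cite{HM13,SW22} extract a nearby product vector when that probability is large, which is impossible in general once it drops to $1/2$. We characterize the probability over its whole range, up to a fixed power, with no dependence on the number or sizes of the factors.

A second consequence is that every $x\in\cX_k$ has correlation at least $k^{-O(\log k)}\|x\|_2$ with some product atom (Theorem \ref{ratio}). The standard bound $k^{-(q-1)/2}$ decays exponentially with the order. The closest order-free bound we know is for real tensors of rank two \cite{EU23}. We also show that no polynomial bound holds on $\cX_k$.

The results have limitations. The constants in the exponents are large and have not been optimized, so the measurement bound is useful only when $k$ is below a small power of $n$. The iterates need not be sparse in $D$. Finally, we do not establish \eqref{nearopt}; we show that a weaker property of OMP is enough.

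\section{Analytical Justification}\label{sec:analysis}

OMP makes a residual nearly orthogonal to every product atom. Truncated singular value decompositions remove an error whose unfoldings have small Schatten $4$-norm. We first connect these two notions of smallness, and then analyze the algorithm. Inner products are linear in the first argument, and $\E_J$ denotes the average over all $J\subseteq[q]$.

\subsection{An inverse theorem}

For a product atom $b$, a set $K\subseteq[q]$ and $\lambda\in\C$, let $T^K_{b,\lambda}$ act as $b_jb_j^*+\lambda(\Id-b_jb_j^*)$ on each factor $j\in K$, and as the identity on the other factors. Write $T_{b,\lambda}=T^{[q]}_{b,\lambda}$.

\begin{defn}
For $g\in\C^n$, with maxima taken over all product atoms, define
\[
\|g\|_\sigma=\max_b|\langle g,b\rangle|,\qquad
\|g\|_\square^4=\E_J\|g^J\|_{S_4}^4,\qquad
\mu(g)=\max_b\langle T_{b,1/2}\,g,g\rangle .
\]
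Here $\|\cdot\|_{S_r}$ is the $\ell_r$ norm of the singular values. In particular $\|g\|_\square\le\|g\|_2$.
\end{defn}

To interpret $\mu$, extend each $b_j$ to an orthonormal basis and form the product basis $\{a\}$ of $\C^n$. Let $|a|$ be the number of factors in which $a$ differs from $b$. Then
\begin{equation}\label{diag}
\langle T_{b,\lambda}g,g\rangle=\sum_a\lambda^{|a|}|\langle g,a\rangle|^2 .
\end{equation}
Thus $\mu(g)$ measures the energy of $g$ within a few factors of a single product atom.

We study $g$ through the multilinear form $F(z)=\langle z_1\otimes\dots\otimes z_q,g\rangle$. Let $\gamma$ denote the standard complex Gaussian measure in any dimension.

\begin{lem}\label{moments}
We have $\E_\gamma|F|^2=\|g\|_2^2$ and $\E_\gamma|F|^4=2^q\|g\|_\square^4$. For $p\ge1$,
\[
\E_\gamma|F|^{2p}\le\Gamma(1+p)^q\|g\|_2^{2p}.
\]
\end{lem}

\begin{proof}
The first identity follows from $\E z_jz_j^*=\Id$. Next, $\E(z_jz_j^*)^{\otimes2}=\Id+W_j$, where $W_j$ swaps the two copies of factor $j$. Hence
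\[
\E_\gamma|F|^4=\sum_J\Big\langle\prod_{j\in J}W_j\,(g\otimes g),\,g\otimes g\Big\rangle=\sum_J\operatorname{tr}\big[(g^J(g^J)^*)^2\big].
\]
For a matrix $H$ and a Gaussian vector $z$, the variable $\|Hz\|_2^2$ is $\|H\|_F^2$ times a convex combination of standard exponential variables. By convexity, $\E\|Hz\|_2^{2p}\le\Gamma(1+p)\|H\|_F^{2p}$. Applying this to $z_q,\dots,z_1$ in turn gives the inequality.
\end{proof}

From now until Theorem \ref{inverse}, fix a unit vector $g$ and put $L=-\ln\|g\|_\square^4\ge0$. For $p\in[1,2]$ let
\[
Z_p=\E_\gamma|F|^{2p},\qquad \nu_p=Z_p^{-1}|F|^{2p}\gamma,\qquad \Phi(p)=\ln Z_p-q\ln\Gamma(1+p).
\]
The function $\Phi$ is smooth. By Lemma \ref{moments}, $\Phi(1)=0$ and $\Phi(2)=-L$.

Write $z_K=(z_j)_{j\in K}$ and $z_{-j}=z_{[q]\setminus\{j\}}$. By multilinearity, $F(z)=\langle z_j,u_j\rangle$ for a vector $u_j=u_j(z_{-j})$ that is almost surely nonzero. Let $\beta_j=u_j/\|u_j\|_2$. Under $\nu_p$, the law of $z_j$ given $z_{-j}$ is $\pi_{\beta_j}$, where
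\[
\pi_\beta(dz_j)=\Gamma(1+p)^{-1}|\langle z_j,\beta\rangle|^{2p}\,\gamma(dz_j).
\]
With $I$ denoting mutual information under $\nu_p$, define for $j\notin K$
\[
\iota_j(K)=I(z_j;z_{-j}\mid z_K)=\E\,\KL\big(\pi_{\beta_j}\,\big\|\,\mathrm{Law}(z_j\mid z_K)\big).
\]
This quantity is nonnegative and does not increase when $K$ grows.

The next proof controls Han's dual total correlation \cite{Han78} of $\nu_p$. The principle that this quantity governs approximation by mixtures of product measures is due to Austin \cite{Aus20}. Describing such mixtures through a gradient, here $(\beta_j)_j$, goes back to \cite{CD16,Eld18}.

\begin{lem}\label{info}
There is $p\in[1,2]$ such that $\Phi(p)\ge-L$ and, under $\nu_p$,
\[
I(z_J;z_{J^c})\le L\ \text{ for every }J,\qquad \E_J\sum_{j=1}^q\iota_j(J\setminus\{j\})\le2L .
\]
\end{lem}

\begin{proof}
Direct computation, with derivatives taken in $p$, gives
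\[
\KL(\nu_p\|\gamma)=p(\ln Z_p)'-\ln Z_p,\qquad
\KL(\pi_\beta\|\gamma)=p(\ln\Gamma(1+p))'-\ln\Gamma(1+p)=:h_p .
\]
The second quantity does not depend on $\beta$. Therefore
\[
\iota_j(K)=h_p-\E\,\KL(\mathrm{Law}(z_j\mid z_K)\,\|\,\gamma).
\]
Take any ordering of $[q]$, and let $K_j$ be the set of indices preceding $j$. The chain rule for relative entropy yields
\begin{equation}\label{dtc}
\sum_j\iota_j(K_j)=qh_p-\KL(\nu_p\|\gamma)=\Phi(p)-p\Phi'(p)=:\Delta(p).
\end{equation}
So $\Delta\ge0$ and $(\Phi(p)/p)'=-\Delta(p)/p^2$. It follows that $\Phi(p)\ge-pL/2\ge-L$ on $[1,2]$, and that
\[
\int_1^2\Delta(p)\,p^{-2}\,dp=L/2 .
\]
Since $\int_1^2p^{-2}dp=1/2$, we can fix $p$ with $\Delta(p)\le L$.

For a given $J$, choose an ordering that lists $J$ first. Then
\[
I(z_J;z_{J^c})=\sum_{j\in J}I(z_j;z_{J^c}\mid z_{K_j})\le\sum_{j\in J}\iota_j(K_j)\le L .
\]
For the last claim, order the indices by independent uniform labels in $[0,1]$. Let $J_s$ contain each index independently with probability $s$. Averaging \eqref{dtc} and using monotonicity,
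\[
L\ge\int_0^1\sum_j\E\,\iota_j(J_s\setminus\{j\})\,ds\ge\frac12\sum_j\E\,\iota_j(J_{1/2}\setminus\{j\}).\qedhere
\]
\end{proof}

Fix this $p$ and write $\nu=\nu_p$. For unit vectors $\beta,\beta'$ put
\[
\vartheta(\beta,\beta')=1-|\langle\beta,\beta'\rangle|^2=\tfrac12\|\beta\beta^*-\beta'\beta'^*\|_F^2 .
\]
Regard $B(z)=(\beta_j\beta_j^*)_{j\le q}$ as a point of a Euclidean space, with the Frobenius norm on each component. A random half of the variables nearly determines this point.

\begin{lem}\label{variance}
Under $\nu$, we have $V:=\E_J\,\E\,\big\|B-\E[B\mid z_J]\big\|^2\le10L$.
\end{lem}

\begin{proof}
Let $f_\beta\in L^2(\gamma)$ be the square root of the density of $\pi_\beta$. We first show that
\begin{equation}\label{hell}
\|f_\beta-f_{\beta'}\|^2\ge\tfrac25\,\vartheta(\beta,\beta').
\end{equation}
After a change of phase, $r=\langle\beta,\beta'\rangle$ lies in $[0,1]$. Then $\langle z_j,\beta\rangle$ and $\langle z_j,\beta'\rangle$ are $r$-correlated Gaussian vectors in $\mathbb R^2$. The function $|\xi|^p$ is even, so its Hermite expansion has no term of degree one. By Mehler's formula, terms of degree $i$ have correlation $r^i$. Hence
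\[
\langle f_\beta,f_{\beta'}\rangle\le c_p+(1-c_p)r^2,\qquad c_p=(\E_\gamma f_\beta)^2=\frac{\Gamma(1+p/2)^2}{\Gamma(1+p)} .
\]
Because $\Gamma'/\Gamma$ is increasing, $c_p\le c_1=\pi/4<4/5$. This proves \eqref{hell}.

Now let $j\notin K$, and let $\beta_j'$ be a conditionally independent copy of $\beta_j$ given $z_K$. Let $f$ be the square root of the density of $z_j$ given $z_K$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Also, the conditional mean minimizes mean square error. Therefore
\[
\E\|f_{\beta_j}-f_{\beta_j'}\|^2\le2\,\E\|f_{\beta_j}-f\|^2\le2\iota_j(K).
\]
Together with \eqref{hell}, this gives
\[
\E\big\|\beta_j\beta_j^*-\E[\beta_j\beta_j^*\mid z_K]\big\|_F^2=\E\,\vartheta(\beta_j,\beta_j')\le5\iota_j(K).
\]
Take $K=J\setminus\{j\}$. Conditioning on all of $z_J$ can only decrease the left side. Summing over $j$ and applying Lemma \ref{info} completes the proof.
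\end{proof}

The next lemma leads from the measure $\nu$ back to the tensor. For a product atom $b$, and a value of $z_J$ for which $F(z_J,\cdot)$ is not identically zero, put
\[
G_\lambda(z)=\big\langle T^{J^c}_{b,\lambda}(z_1\otimes\dots\otimes z_q),g\big\rangle,\qquad
\rho(J,z_J,b)=\frac{\int|G_{\lambda_0}|^{2p}\,d\gamma(z_{J^c})}{\int|F|^{2p}\,d\gamma(z_{J^c})},\qquad\lambda_0=e^{-1/2}.
\]

\begin{lem}\label{damping}
We have $\displaystyle\ln\rho(J,z_J,b)\ge-p\,\E_\nu\Big[\sum_{j\notin J}\vartheta(b_j,\beta_j)\,\Big|\,z_J\Big]$.
\end{lem}

\begin{proof}
With $z_J$ fixed, $\lambda\mapsto G_\lambda$ is a polynomial with values in $L^{2p}(\gamma)$. Its norm depends only on $|\lambda|$, because changing the phase of $\lambda$ applies a unitary map to each $z_j$, $j\notin J$. By Hadamard's three-circles theorem,
\[
\varphi(s)=\ln\int|G_{e^s}|^{2p}\,d\gamma(z_{J^c})
\]
is convex. Since $G_1=F$, we get $\ln\rho=\varphi(-1/2)-\varphi(0)\ge-\varphi'(0)/2$.

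Let $Q_j=\Id-b_jb_j^*$. At $s=0$, the derivative of $|G_{e^s}|^{2p}$ is
\[
2p\,|F|^{2p-2}\operatorname{Re}\Big(\overline F\sum_{j\notin J}\langle Q_jz_j,u_j\rangle\Big).
\]
Integrate the $j$th term in $z_j$ first. The component of $z_j$ orthogonal to $\beta_j$ has mean zero and is independent of $F$, so it contributes nothing. The component along $\beta_j$ turns $\langle Q_jz_j,u_j\rangle$ into $F\langle Q_j\beta_j,\beta_j\rangle=F\,\vartheta(b_j,\beta_j)$. Hence
\[
\varphi'(0)=2p\,\E_\nu\Big[\sum_{j\notin J}\vartheta(b_j,\beta_j)\,\Big|\,z_J\Big].\qedhere
\]
\end{proof}

\begin{thm}[Inverse theorem]\label{inverse}
For all $q,n_1,\dots,n_q$ and every unit vector $g\in\C^{n_1}\otimes\dots\otimes\C^{n_q}$,
\[
\big(\|g\|_\square^4\big)^{164}\le\mu(g)\le\big(\|g\|_\square^4\big)^{1/2}.
\]
\end{thm}

\begin{proof}
For the upper bound, note that $\|T^J_{b,0}\,g\|_2$ is at most the operator norm of $g^J$, and that $\E_JT^J_{b,0}=T_{b,1/2}$. Thus
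\[
\langle T_{b,1/2}\,g,g\rangle=\E_J\|T^J_{b,0}\,g\|_2^2\le\E_J\|g^J\|_{S_4}^2\le\|g\|_\square^2 .
\]

For the lower bound, draw a uniform set $J$ and an independent point $z\sim\nu$. Obtain $z'$ from $z$ by resampling $z_J$ given $z_{J^c}$. Independently, obtain $z''$ from $z$ by resampling $z_{J^c}$ given $z_J$. Our candidate atom is
\[
b(z')=\beta_1(z')\otimes\dots\otimes\beta_q(z').
\]
Since $J$ and $J^c$ have the same law, both $B(z')$ and $B(z'')$ have mean square distance $2V$ from $B(z)$. Hence $\E\|B(z')-B(z'')\|^2\le8V$. Given $(J,z_J,z')$, the law of $z''$ is $\nu(\cdot\mid z_J)$. Lemmas \ref{damping} and \ref{variance} now give
\begin{equation}\label{joint}
\E\ln\rho\big(J,z_J,b(z')\big)\ge-\frac p2\,\E\|B(z')-B(z'')\|^2\ge-4pV\ge-80L .
\end{equation}

Next we make the atom independent of $(J,z_J)$. For each $J$ the point $z'$ has law $\nu$, so $z'$ is independent of $J$. Given $J$, it depends on $z_J$ only through $z_{J^c}$. By data processing and Lemma \ref{info},
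\[
I\big((J,z_J);z'\big)\le\E_J\,I(z_J;z_{J^c})\le L .
\]
Let $\mathbb P$ be the joint law of $(J,z_J)$ and $z'$, and let $\mathbb Q$ be the product of its two marginals. Jensen's inequality and \eqref{joint} yield
\begin{equation}\label{decoupled}
\ln\E_{\mathbb Q}\,\rho\ge\E_{\mathbb P}\ln\rho-\KL(\mathbb P\|\mathbb Q)\ge-81L .
\end{equation}

On the other hand, fix $J$ and $b$ and average $\rho$ over the $\nu$-marginal of $z_J$. The denominator of $\rho$ cancels against the density of this marginal. Applying Lemma \ref{moments} to the vector $T^{J^c}_{b,\lambda_0}g$, which has norm at most one, we obtain
\[
\E_\nu\,\rho(J,z_J,b)=Z_p^{-1}\E_\gamma|G_{\lambda_0}|^{2p}\le e^{-\Phi(p)}\|T^{J^c}_{b,\lambda_0}g\|_2^{2p}\le e^{L}\|T^{J^c}_{b,\lambda_0}g\|_2^2 .
\]
Moreover $\E_J(T^{J^c}_{b,\lambda_0})^2=T_{b,\lambda_1}$, where $\lambda_1=(1+e^{-1})/2<2^{-1/2}$. By \eqref{decoupled}, some product atom $b$ therefore satisfies $\langle T_{b,\lambda_1}g,g\rangle\ge e^{-82L}$. Finally, \eqref{diag} and Jensen's inequality give
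\[
\langle T_{b,1/2}\,g,g\rangle\ge\langle T_{b,\lambda_1}g,g\rangle^2\ge e^{-164L}.\qedhere
\]
\end{proof}

The algorithm uses the theorem in the following form.

\begin{cor}\label{small}
Let $t\ge2$ and $E\ge0$. If $\|g\|_2\le E$ and $\|g\|_\sigma\le t^{-330\kappa(t)}E$, then $\|g\|_\square\le E/t$.
\end{cor}

\begin{proof}
First let $g$ be any unit vector, let $b$ attain $\mu(g)$, and put $r=\kappa(t)\ge1$. The basis vectors in \eqref{diag} are product atoms. So, by Jensen's inequality,
\begin{equation}\label{count}
\mu(g)^{r}\le\sum_a2^{-r|a|}|\langle g,a\rangle|^2\le\|g\|_\sigma^2\prod_j(1+n_j2^{-r})\le\|g\|_\sigma^2\,e^{N2^{-r}}\le t\,\|g\|_\sigma^2 .
\end{equation}
Now suppose that $g$ satisfies the hypotheses but $\|g\|_\square>E/t$. Then $\|g\|_2>E/t$, and Theorem \ref{inverse} gives $\mu(g/\|g\|_2)\ge t^{-656}$. By \eqref{count},
\[
\|g\|_\sigma\ge t^{-329r}\|g\|_2>t^{-330r}E,
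\]
a contradiction.
\end{proof}

\subsection{OMP as an approximate projection}

A greedy method can start only if the signal correlates with some atom. The next result shows that cancellation among $k$ product atoms always leaves such a correlation, however many factors there are.

\begin{thm}\label{ratio}
Let $k\ge2$. Every $x\in\cX_k$, and in particular every tensor of rank or border rank at most $k$, satisfies
\[
\|x\|_\sigma^2\ge k^{-165\min\{\kappa(k),\ \log_2(16k)\}}\,\|x\|_2^2 .
\]
\end{thm}

\begin{proof}
Let $\|x\|_2=1$. Each unfolding has $\|x^J\|_{S_4}^4\ge1/k$, so $\mu(x)\ge k^{-164}$. The bound involving $\kappa(k)$ follows from \eqref{count} with $t=k$.

For the other bound, let $b$ attain $\mu(x)$. Let $x_s$ be the part of $x$ supported on the basis vectors with $|a|=s$. We claim that
\begin{equation}\label{level}
\|x_s\|_2^2\le(e^2k)^s\|x\|_\sigma^2 .
\end{equation}
This is clear if $s=0$ or $x_s=0$. Otherwise, color the factors independently and uniformly with $s$ colors. Within the tensor product of the factors of color $c$, let $U_c$ be spanned by the basis vectors that differ from $b$ in exactly one factor. The projection $x'$ of $x$ onto $U_1\otimes\dots\otimes U_s$ has expected squared norm $(s!/s^s)\|x_s\|_2^2$. Fix a coloring with $\|x'\|_2^2\ge e^{-s}\|x_s\|_2^2$.

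The unfolding of $x'$ that separates one color from the rest has rank at most $k$. Thus $x'$ lies in a tensor product of subspaces of the $U_c$, each of dimension at most $k$. Expanding in orthonormal bases of these subspaces, we find unit vectors $w_c\in U_c$ with
\[
|\langle x,w_1\otimes\dots\otimes w_s\rangle|^2\ge k^{-s}\|x'\|_2^2 .
\]
Each $w_c$ is the coefficient of $\zeta$ in a product $\bigotimes_j(b_j+\zeta v_j)$ over the factors of color $c$, where $v_j\perp b_j$ and $\sum_j\|v_j\|_2^2=1$. For $|\zeta|=1$ this product has norm at most $e^{1/2}$. By Cauchy's formula, $w_1\otimes\dots\otimes w_s$ is therefore an average of product vectors of norm at most $e^{s/2}$. The left side of the last display is at most $e^s\|x\|_\sigma^2$, which proves \eqref{level}.

With $r=\log_2(16k)$, Jensen's inequality and \eqref{level} give
\[
k^{-164r}\le\mu(x)^r\le\sum_s(16k)^{-s}\|x_s\|_2^2\le2\|x\|_\sigma^2 .
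\]
Since $2\le k^r$, the result follows.
\end{proof}

On the class $\cX_k$, the exponent cannot be replaced by a constant.

\begin{prop}\label{sharp}
In the binary case with $q=s^2$ and $k=4^s$, there is a nonzero $x\in\cX_k$ with $\|x\|_\sigma^2\le\|x\|_2^2/s!$. As $s\to\infty$, we have $s!=k^{\Theta(\kappa(k))}=k^{\Theta(\log\log k)}$.
\end{prop}

\begin{proof}
Index the factors by the entries of an $s\times s$ matrix $W$, and define $x$ by
\[
\Big\langle\bigotimes_{i,j}(1,W_{ij}),\,x\Big\rangle=\det W .
\]
Then $\|x\|_2^2=s!$. Hadamard's inequality gives
\[
|\det W|^2\le\prod_i\sum_j|W_{ij}|^2\le\prod_{i,j}(1+|W_{ij}|^2),
\]
so $\|x\|_\sigma\le1$ by continuity. Given $J$, write $W=W'+W''$ with $W'$ supported on $J$ and $W''$ on $J^c$. The determinant of $W'+W''$ is a signed sum of $\binom{2s}{s}\le4^s$ products of a minor of $W'$ and a minor of $W''$. Hence $\operatorname{rank}x^J\le4^s$.
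\end{proof}

We now define the selection routine. For a compact set $\cN$ of unit vectors, write $\|v\|_\cN=\max_{b\in\cN}|\langle v,b\rangle|$. Starting from $S_0=\varnothing$, OMP forms $S_{i+1}$ by adding to $S_i$ an element of $\cN$ with the largest correlation with $v-\cP_{S_i}v$. Let $\OMP_M(v)=\cP_{S_i}v$ for an index $i<M$ at which this correlation is smallest. The following energy argument is standard; compare \cite{BCDD08}.

\begin{lem}\label{omp}
Suppose $\|\cP_Sv\|_2\le E$ for all $S\subseteq\cN$ with $|S|\le M$. Then $w=\OMP_M(v)$ satisfies $\|w\|_2\le E$ and $\|v-w\|_\cN\le E/\sqrt M$.
\end{lem}

\begin{proof}
The first claim is immediate. Step $i$ increases $\|\cP_{S_i}v\|_2^2$ by at least $\|v-\cP_{S_i}v\|_\cN^2$, and the first $M$ increments sum to at most $E^2$.
\end{proof}

It follows that OMP over all product atoms is an approximate projection, with additive error, for every input.

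\begin{cor}\label{additive}
Let $\cN$ be the set of all product atoms, and let $0<\epsilon<1$, $t=2k/\epsilon$ and $M\ge t^{660\kappa(t)}$. Then for all $v\in\C^n$ and $x\in\cX_k$,
\[
\|v-\OMP_M(v)\|_2^2\le\|v-x\|_2^2+\epsilon\|v\|_2^2 .
\]
\end{cor}

\begin{proof}
Replacing $x$ by its multiple closest to $v$, we may assume $\|x\|_2\le\|v\|_2$. The residual $u=v-\OMP_M(v)$ has $\|u\|_2\le\|v\|_2$. By Lemma \ref{omp} and Corollary \ref{small}, $\|u\|_\square\le\|v\|_2/t$. H\"older's inequality, applied to the unfolding with the smallest $\|u^J\|_{S_4}$, gives
\[
|\langle u,x\rangle|\le k^{1/4}\|u\|_\square\|x\|_2\le\epsilon\|v\|_2^2/2 .
\]
The claim follows from $\|u\|_2^2=\langle u,v\rangle\le|\langle u,x\rangle|+\frac12\|u\|_2^2+\frac12\|v-x\|_2^2$.
\end{proof}

\subsection{Guarantees for Algorithm \ref{alg}}

Assume $2\le k\le n$. The algorithm runs OMP over a finite net. Put $\eta=\min\{1,(\ln k)/q\}$. Let $\cN_j$ be an $\eta/2$-net of the unit sphere of $\C^{n_j}$, of size at most $(C/\eta)^{2n_j}$, obtained by normalizing the points of a cubic grid. Let $\cN$ consist of all products of elements of $\cN_1,\dots,\cN_q$. Then
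\begin{equation}\label{net}
|\cN|\le2^{O(N\kappa(k))},\qquad\|v\|_\sigma\le k\|v\|_\cN .
\end{equation}
For the second bound, start from an atom attaining $\|v\|_\sigma$ and replace its factors one at a time by the best net element. Each replacement retains a fraction at least $1-\eta/2\ge e^{-\eta}$ of the correlation.

The next two lemmas treat the averaging and pruning steps.

\begin{lem}\label{average}
If $x\in\cX_k$ and $\widetilde x=x+f+u$, then
\[
\big\|\E_J[\widetilde x]_{k,J}-x\big\|_2\le2\|f\|_2+2(2k)^{1/4}\|u\|_\square .
\]
\end{lem}

\begin{proof}
Fix $J$ and let $h=[\widetilde x]_{k,J}-x$, so that $h^J$ has rank at most $2k$. Optimality of the truncation gives $\|f+u-h\|_2\le\|f+u\|_2$. Hence
\[
\|h\|_2^2\le2\operatorname{Re}\langle f+u,h\rangle\le2\big(\|f\|_2+(2k)^{1/4}\|u^J\|_{S_4}\big)\|h\|_2 .
\]
Now average the resulting bound on $\|h\|_2$ over $J$, using $\E_J\|u^J\|_{S_4}\le\|u\|_\square$.
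\end{proof}

The pruning routine is the TT-SVD of \cite{Ose11}. Put $P_0=\Id$. For $j=1,\dots,q-1$, take the leading $R$ left singular vectors of $(P_{j-1}v)^{[j]}$, omitting those with zero singular value. Let $P_j$ project the first $j$ factors onto their span, and set $\TT_R(v)=P_{q-1}v$. The ranges of the $P_j$ are nested, so $\TT_R(v)\in\cT_R$. Taking $R$ larger than the true rank avoids the usual loss of a factor $\sqrt q$. A related device appears in \cite{BBK25}.

\begin{lem}\label{prune}
If $x\in\cT_k$ and $R=k(q+1)$, then $\|\TT_R(v)-x\|_2\le3\|v-x\|_2$ for every $v$.
\end{lem}

\begin{proof}
Let $f=v-x$. The operators $\Pi_j=P_{j-1}-P_j$ are mutually orthogonal projections, and $\Pi_j$ acts only on the first $j$ factors. The operator norm of $(\Pi_jv)^{[j]}$ is the $(R+1)$st singular value of $(P_{j-1}v)^{[j]}$. Since $(P_{j-1}x)^{[j]}$ has rank at most $k$, this value is at most $\|f\|_2/\sqrt{R+1-k}$.

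The matrix $(\Pi_jx)^{[j]}$ also has rank at most $k$. From
\[
\|\Pi_jx\|_2^2=\langle\Pi_jv,\Pi_jx\rangle-\langle\Pi_jf,\Pi_jx\rangle
\]
we therefore get $\|\Pi_jx\|_2\le\|f\|_2/\sqrt q+\|\Pi_jf\|_2$. Taking the $\ell_2$ norm over $j$ gives $\|x-P_{q-1}x\|_2\le2\|f\|_2$. Adding $\|P_{q-1}f\|_2\le\|f\|_2$ proves the claim.
\end{proof}

The parameters of the algorithm are
\begin{equation}\label{params}
t=48k,\qquad\tau=t^{-330\kappa(t)},\qquad M=\lceil(k/\tau)^2\rceil,\qquad R=k(q+1).
\end{equation}

\begin{thm}\label{main}
Suppose that $A$ satisfies \eqref{rip} on $\cT_{R+k+M}$ with constant $\delta\le\tau/k$. Then for every $x\in\cX_k$ and every $\be$, Algorithm \ref{alg} applied to $y=Ax+\be$ satisfies
\[
\|x-x_\ell\|_2\le2^{-\ell}\|x\|_2+25\|\be\|_2\qquad\text{for all }\ell\ge0 .
\]
In particular, this holds for every signal that is $k$-sparse in some dictionary of product atoms.
\end{thm}

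\begin{proof}
Let $h=x-x_\ell\in\cT_{R+k}$ and $E=\|h\|_2+\|\be\|_2$. The proxy is $\widetilde v=A^*Ah+A^*\be$.

The span of any set $S$ of at most $M$ product atoms lies in $\cT_M$, so $\|\cP_SA^*\|\le\sqrt{1+\delta}$. Thus $\|\cP_S\widetilde v\|_2\le2E$ and $\|\cP_SA^*\be\|_2\le2\|\be\|_2$. Apply Lemma \ref{omp} to $w=\OMP_M(\widetilde v)$ and, for the analysis only, to $f=\OMP_M(A^*\be)$. We obtain
\[
\|w\|_2\le2E,\qquad\|\widetilde v-w\|_\cN\le\frac{2\tau E}k,\qquad
\|f\|_2\le2\|\be\|_2,\qquad\|A^*\be-f\|_\cN\le\frac{2\tau\|\be\|_2}k .
\]
For each $b\in\cN$, the RIP holds on the span of $h$ and $b$. Hence $\|A^*Ah-h\|_\cN\le\delta\|h\|_2$. Now put
\[
u=w-h-f=(w-\widetilde v)+(A^*Ah-h)+(A^*\be-f).
\]
The first expression gives $\|u\|_2\le4E$. The second gives $\|u\|_\cN\le4\tau E/k$, so $\|u\|_\sigma\le4\tau E$ by \eqref{net}. Corollary \ref{small} then yields $\|u\|_\square\le4E/t$.

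The updated estimate is $\widetilde x=x_\ell+w=x+f+u$. Lemmas \ref{average} and \ref{prune}, with $(2k)^{1/4}\le k$, give
\[
\|x-x_{\ell+1}\|_2\le3\Big(4\|\be\|_2+\frac{8kE}{t}\Big)=\frac12\|x-x_\ell\|_2+\frac{25}2\|\be\|_2 .
\]
The theorem follows by induction.
\end{proof}

It remains to count measurements and operations. We work in exact arithmetic and treat a singular value decomposition as a polynomial-time operation.

\begin{cor}\label{gauss}
There is an absolute constant $C$ with the following property. If $A$ has independent real Gaussian entries of mean zero and variance $1/m$, and $m\ge k^{C\kappa(k)}$, then the hypothesis of Theorem \ref{main} holds with probability at least $1-2e^{-\sqrt m}$. Each iteration takes time $O(mn)+2^{O(N\kappa(k))}$.

In the binary case, for fixed $\epsilon\in(0,1/2)$ and large $n$, all signals in $\cX_k$ with $k\le n^\epsilon$ are therefore stably recovered from $n^{O(\epsilon\log(1/\epsilon))}$ measurements, in time $n^{O(\log(1/\epsilon))}$ per iteration.
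\end{cor}

\begin{proof}
Let $r=2(R+k+M)$. The real and imaginary parts of a vector in $\cT_{R+k+M}$ lie in $\cT_r$. So it suffices to prove \eqref{rip} for the real unit vectors of $\cT_r$.

Choose orthonormal bases for the column spaces of the unfoldings $v^{[j]}$. This expresses a unit vector $v\in\cT_r$ as a composition of $q$ isometries, the $j$th of size at most $n_jr\times r$. Replacing each by a contraction within $\xi/q$ in operator norm moves $v$ by at most $\xi$. Hence these vectors have $\xi$-covering number at most $r^q(3q/\xi)^{2Nr^2}$ for $0<\xi\le1$. By Dudley's inequality, their Gaussian width $W$ satisfies $W^2=O(Nr^2\ln(2q))$.

For a subset of the sphere of Gaussian width $W$, property \eqref{rip} holds with probability at least $1-2e^{-c\delta^2m}$ once $m\ge C'W^2/\delta^2$ \cite[Ch.~9]{Ver18}. Here $c$ and $C'$ are absolute constants. We take $\delta=\tau/k$. Since $N\le2^{\kappa(k)}\ln k\le k^{2\kappa(k)}$, each of $N$, $r$ and $1/\delta$ is $k^{O(\kappa(k))}$. This gives the first claim.

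An iteration consists of two matrix products, $M$ steps of OMP over $\cN$, and at most $2^q+q$ singular value decompositions. The time bound follows from \eqref{net} and $k\le n\le2^N$. For the last statement, run the algorithm with $k=\lceil n^\epsilon\rceil$, for which $\kappa(k)\le\log_2(2+3/\epsilon)$.
\end{proof}

\section{Conclusion}

Separation of the support is not needed for signal space recovery when the atoms are Kronecker products. OMP over a net of product atoms, followed by singular value truncations, stably recovers every signal whose unfoldings all have rank at most $k$, from $k^{O(\kappa(k))}$ Gaussian measurements. Clustered supports, separated supports and mixtures of different transforms are handled by the same argument, which rests on Theorem \ref{inverse}.

Two questions remain open. The first is whether Corollary \ref{additive} can be strengthened to the relative bounds \eqref{nearopt} with a comparable number of product atoms. The second is whether Theorem \ref{ratio} holds with a constant exponent for actual sums of $k$ product atoms. By Proposition \ref{sharp}, a proof would have to use more than the ranks of the unfoldings. It would also show that the determinant tensor constructed there requires $s^{\Omega(s)}$ product atoms.

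\end{document}
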